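\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\N}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\rd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fr}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Diffusion-Path MCMC beyond Product Targets:\\ A Universal Scaling Limit and Perfect Sampling}
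\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler becomes an exact Markov chain when each noising--denoising trajectory is accepted or rejected as a whole. The high-dimensional acceptance rate of this correction has been computed for product targets. We compute it for all targets on $\R^d$ that, after rescaling, have second moment at most $d$ and Fisher information at most $de^L$. The sampler uses $N$ steps, an infinite horizon, and an explicit grid and step variance. Suppose that $L\to\infty$, that $dL^2/(4N)\to\sigma^2\in(0,\infty)$, and that the $L^2$ score error stays bounded. Then discretization adds an asymptotically independent $\N(\sigma^2/4,\sigma^2/2)$ term to the log-weight of a path, whatever the geometry of the target. If the score error vanishes, the warm-started chain converges to one that draws an independent sample with probability $2\Phi(-\sigma/2)$ and otherwise stays put. In that regime the $0.234$ rule holds over the whole class, and no other path of $N$ Gaussian steps with state-independent covariances improves the worst-case rate by more than a factor of two. We also give non-asymptotic results for semi-log-convex targets with Gaussian tails, when the excess denoising loss is bounded at every point. With a randomly shifted grid of order $dL^2$ steps, the chain mixes from a warm start in $O(\log^2(1/\epsilon))$ iterations. If the loss bound is known, and the normalizing constant is known within a constant factor, the same paths yield exactly distributed independent samples at an expected cost of $O(\log^2(dL))$ paths each.
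\end{abstract}

\tableofcontents

\section{Introduction}

Local Markov chain Monte Carlo (MCMC) methods struggle with separated modes. Tempering, the usual cure, can take exponential time once the modes differ in width \citep{woodard}. \citet{madpath} proposed to connect the modes by a noising diffusion instead. Their Metropolis-adjusted diffusion path (MAD-Path) sampler noises the current state, denoises it with a learned score, and applies one accept--reject test to the entire trajectory. \citet{hill} found the same correction independently. The target is invariant for every score and every step size.

Much less is known about efficiency. \citet{madpath} bound the spectral gap of the ideal continuous-time kernel and expand the acceptance ratio for a fixed target as the step size vanishes. For products of identical factors with exact scores, they obtain a scaling limit whose optimal acceptance rate is $0.234$. They leave the mixing time of the implementable chain open. \citet{ober} gives mixing bounds that take local control of the rejection probability as an input. What is missing is the behavior of the accept--reject step on the dependent, multimodal targets for which the method was designed.

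There is reason to doubt that a general answer exists. The discretization error is driven by the squared Hessian of the noised log-density. At the times when modes split, this Hessian can have eigenvalues $d$ times larger than those of a Gaussian, and these times depend on the target and on the path. For classical algorithms, optimal-scaling limits beyond products are obtained under structural conditions on the target \citep{yang}.

Our main result is that the geometry of the target cancels when the step variance is chosen correctly. The squared Hessian also controls how fast the denoising process uses up its posterior variance. Over many noise scales, the variance used must match the variance available, on most individual paths and not only on average. This balance fixes the accumulated discretization error. The result is a Gaussian limit law that is the same for all targets with given bounds on second moment and Fisher information.

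We then ask whether the bias can be removed in finite time. A normalizing flow with a density envelope gives exact samples by rejection. A diffusion sampler has no tractable density, and its path weights need not be bounded. We show that a bound on the conditional mean of the log-weight can replace the envelope. The forward pass makes this possible, because it can be repeated from any proposed point.

The paper is organized around the following results.
\begin{itemize}
\item Section~\ref{sec:sampler} specifies the version of MAD-Path that we study. It has an infinite horizon and two parameters: the number of steps $N$, and a bound $L$ on a logarithmic condition number.
\item Section~\ref{sec:limit} proves the universal limit for $L\to\infty$, $N\asymp dL^2$ and bounded $L^2$ score error (Theorem~\ref{thm:main}). For vanishing score error, we identify the limiting chain and its optimal tuning. We also show that its rate is minimax, up to a factor of two, among Gaussian paths with state-independent covariances.
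\item Section~\ref{sec:exact} bounds the mixing time from a warm start (Theorem~\ref{thm:mix}). Under pointwise conditions on the target and the score, it constructs a perfect sampler and a modified chain with a dimension-free spectral gap (Theorem~\ref{thm:perfect}). It closes with related work, and Section~\ref{sec:discussion} lists what remains open.
\end{itemize}

\section{Diffusion paths with an infinite horizon}\label{sec:sampler}

\subsection{Targets and paths}

Write $\varphi(\cdot;\mu,\Sigma)$ for a Gaussian density, $\varphi$ for the standard one on $\R^d$, and $\Phi$ for the standard normal distribution function. For $L>0$, let $\cP(d,L)$ be the set of densities $p$ on $\R^d$ with
\[
\int|x|^2p(x)\,\rd x\le d,\qquad I(p):=4\int|\nabla\sqrt p|^2\le de^L .
\]
After centering and rescaling, a density with finite variance and Fisher information lies in $\cP(d,L)$ whenever $e^L\ge I(p)\tr\Cov(p)/d^2$. Thus $e^L$ acts as a condition number. The class is closed under mixtures and grows with $L$. It imposes no isoperimetric inequality and no pointwise bound on derivatives.

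Let $X_t$ be the Ornstein--Uhlenbeck (OU) process $\rd X_t=-\frac12X_t\,\rd t+\rd B_t$ started at $X\sim p$, and let $s_t$ be its score. Put $\alpha=e^{-t}$ and $Y_\alpha=\sqrt\alpha X_t$. Given $X$, the process $(Y_\alpha)_{\alpha\in[0,1]}$ is a Brownian bridge from $0$ to $X$. Denoising means increasing $\alpha$. In that direction $Y$ is the F\"ollmer process, a diffusion with unit noise and drift
\[
g_\alpha(y)=\frac{\E[X\mid Y_\alpha=y]-y}{1-\alpha}=\frac{s_t(y/\sqrt\alpha)}{\sqrt\alpha}+\frac y\alpha .
\]
A learned score therefore provides a measurable approximation $\hat g_\alpha$ of $g_\alpha$.

\subsection{The transition kernel}

Fix an integer $N\ge L$ and set
\[
h=L/N,\qquad \theta=1-e^{-h},\qquad b=(e^L-1)^{-1},\qquad r(\alpha)=1+b-\alpha .
\]
Define the grid $0=\alpha_0<\dots<\alpha_N=1$ by $r(\alpha_k)=(1+b)e^{-kh}$. Its steps have length $\Delta_k=\alpha_{k+1}-\alpha_k=\theta r(\alpha_k)$. We write $Y_k,g_k,\hat g_k$ for $Y_{\alpha_k},g_{\alpha_k}(Y_k),\hat g_{\alpha_k}(Y_k)$.

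A \emph{forward pass} from $x$ samples the bridge ending at $x$ on the grid. Call its law $\bP_x$, and let $\bP=\int\bP_x\,p(\rd x)$. Expectations under these laws are $\E_x$ and $\E$. A \emph{backward pass} runs
\begin{equation}\label{eq:backward}
Y_0=0,\qquad Y_{k+1}\mid Y_k\sim\N\big(Y_k+\Delta_k\hat g_k,\ \lambda\Delta_kI_d\big),\qquad \lambda=e^{-h/2}.
\end{equation}
Call its law $\hat\bQ$, and write $\bQ$ when $\hat g=g$. The exact conditional variance of a step is $\Delta_k$ for the target $\N(0,I_d)$ and $e^{-h}\Delta_k$ for $\N(0,e^{-L}I_d)$. The choice in \eqref{eq:backward} is the geometric mean of the two. The weight of a path is
\begin{equation}\label{eq:weight}
w=\frac{\rd\bP}{\rd\hat\bQ}=\frac{p(X)}{\varphi(X)}\prod_k\frac{\varphi(Y_{k+1}-Y_k;\,0,\Delta_kI_d)}{\varphi(Y_{k+1}-Y_k;\,\Delta_k\hat g_k,\lambda\Delta_kI_d)},
\end{equation}
where $X$ is its endpoint.

From the state $x$, the chain draws independent paths $\omega\sim\bP_x$ and $\omega'\sim\hat\bQ$. It moves to the endpoint of $\omega'$ with probability $1\wedge w(\omega')/w(\omega)$. This is MAD-Path with exact OU transitions, horizon $T=\infty$, and \eqref{eq:backward} as the backward integrator. The normalizing constant of $p$ cancels. Since $w\,\rd\hat\bQ=\rd\bP$, the kernel is
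\begin{equation}\label{eq:kernel}
K(x,\rd y)=\kappa(x,y)\,p(\rd y)+\Big(1-\int\kappa(x,\cdot)\,\rd p\Big)\delta_x(\rd y),\qquad
\kappa(x,y)=\E_{\bP_x\otimes\bP_y}\Big[\frac1{w(\omega)}\wedge\frac1{w(\omega')}\Big].
\end{equation}
It is reversible because $\kappa$ is symmetric, and its stationary acceptance rate is $\iint\kappa\,\rd p\,\rd p$.

We split the log-weight into a discretization part and a score part, and measure the score error in $L^2$:
\[
\log w=S+\Lambda,\qquad S=\log\frac{\rd\bP}{\rd\bQ}=\sum_k\ell_k,\qquad\Lambda=\log\frac{\rd\bQ}{\rd\hat\bQ},\qquad
\cE=\frac12\sum_k\Delta_k\E|\hat g_k-g_k|^2 .
\]
Here $\ell_k$ is the log-ratio of the transition densities of $\bP$ and $\bQ$ at step $k$. The quantity $\cE$ is the grid version of the forward-path half of the symmetrized score error in \citet{madpath}. We do not need the other half.

\begin{prop}[Mean of the log-weight]\label{prop:mean}
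Let $p\in\cP(d,L)$. For every interval $J$ of steps, $\sum_{k\in J}\E\ell_k\le2dh(1+h|J|)$. Moreover,
\[
\E\log w\le\frac{2dL(1+L)}N+2\cE .
\]
\end{prop}

See Appendix~\ref{app:mean} for the proof. Bounds of this kind are known \citep{benton,conforti}. This one points to $N\asymp dL^2$ as the scale to study.

\section{Scaling limit and tuning guidelines}\label{sec:limit}

\subsection{A universal law for the discretization error}

We consider a sequence of problems $(d,L,N,p,\hat g)$ and suppress its index.

\begin{assumption}[Scaling regime]\label{as:regime}
Along the sequence, $p\in\cP(d,L)$, $L\to\infty$, $dL^2/(4N)\to\sigma^2\in(0,\infty)$, and $\cE$ is bounded.
\end{assumption}

The dimension may grow at any rate or stay bounded, and the targets need not be related to one another. For well-conditioned targets, $L$ may be chosen to diverge arbitrarily slowly.

\begin{thm}[Universality and decoupling]\label{thm:main}
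Under Assumption~\ref{as:regime} and the law $\bP$, the variable $S$ converges in distribution to $S_\infty\sim\N(\sigma^2/4,\sigma^2/2)$ and is asymptotically independent of $(X,\Lambda)$. Precisely, for all $t,t'\in\R$,
\begin{equation}\label{eq:main}
\sup_{|F|\le1}\Big|\E\Big[F(X)\,e^{it'\Lambda}\big(e^{itS}-\E e^{itS_\infty}\big)\Big]\Big|\to0,
\end{equation}
where the supremum is over measurable $F:\R^d\to\mathbb C$.
\end{thm}

The proof is in Appendix~\ref{app:main}. Its mechanism is as follows. In suitable units, a true denoising step has covariance $I_d+\Sigma_k$, where $\Sigma_k$ is a multiple of the posterior covariance of $X$. The proposed step has covariance about $(1+h/2)I_d$. The step contributes to the variance of $S$ about half of
\[
\big\|\Sigma_k-\tfrac h2I_d\big\|_\Fr^2=\big(\|\Sigma_k\|_\Fr^2-h\tr\Sigma_k\big)+\tfrac14h^2d .
\]
The bracket depends on the target and can dominate at individual steps. However, it is close to the expected decrease of the rescaled posterior variance. Its sum telescopes up to a small martingale, and only the last term survives.

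Write $A=2\Phi(-\sigma/2)$, and let primes denote independent copies.

\begin{cor}[Acceptance rate and limiting chain]\label{cor:chain}
Let Assumption~\ref{as:regime} hold.
\begin{enumerate}
\item[(i)] The variables $\Lambda$ are tight. Along any subsequence with $\Lambda\Rightarrow\Lambda_\infty$, the acceptance rate converges to
\[
\bar A=\E\big[e^{-S_\infty-\Lambda_\infty}\wedge e^{-S_\infty'-\Lambda_\infty'}\big],
\]
with all four variables independent. If $A_{\rm score}=\E[e^{-\Lambda_\infty}\wedge e^{-\Lambda'_\infty}]$, then
$A\,A_{\rm score}\le\bar A\le A\wedge A_{\rm score}$.
\item[(ii)] If $\cE\to0$, then $\iint|\kappa-A|\,\rd p\,\rd p\to0$. Consequently, for fixed $n$ and $W$ and any initial laws $\mu\le Wp$,
\[
\big\|\mu K^n-(1-A)^n\mu-\big(1-(1-A)^n\big)p\big\|_{\rm TV}\to0 .
\]
\end{enumerate}
\end{cor}

The proof is in Appendix~\ref{app:chain}. Part (i) shows that discretization costs at most the factor $A$ on top of the loss caused by the score. Part (ii) describes the whole transition: in the limit, every accepted move is an independent draw from $p$.

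\begin{rmk}[Optimal tuning]
In part (ii), the limiting chain has spectral gap $A$, and an iteration costs order $N\sim dL^2/(4\sigma^2)$ score evaluations. The gap per evaluation is proportional to $\sigma^2\Phi(-\sigma/2)$, the function maximized by \citet{rgg}. The optimum is
\[
\sigma\approx2.38,\qquad A\approx0.234,\qquad N\approx0.044\,dL^2 .
\]
Both the acceptance rate and the number of steps are thus determined without further knowledge of the target.
\end{rmk}

\subsection{Comparison with other paths}

One might suspect that \eqref{eq:backward} treats all targets alike only by being wasteful. To rule this out, consider the general MAD-Path construction. It draws $x_0\to x_1\to\dots\to x_N=y_N\to\dots\to y_0$ from $N$ forward and $N$ backward kernels, and applies the Metropolis test to the reversal of this trajectory. Call such a sampler \emph{additive} if each kernel is Gaussian, with an arbitrary measurable mean function and a nonsingular covariance that does not depend on the state. The kernels may be tailored to $p$. This class contains our sampler, tempering paths run with unadjusted Langevin steps, and Euler schemes with learned drifts in both directions.

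For a $p$-reversible kernel $K$, define
\[
\mathrm{Cond}(U)=\frac{\int_UK(x,U^c)\,p(\rd x)}{p(U)\,p(U^c)},
\]
which is an upper bound on the spectral gap. In the setting of Corollary~\ref{cor:chain}(ii), our sampler has $\mathrm{Cond}(U)\to A$ for all targets and all sets with $p(U)$ bounded away from $0$ and $1$.

\begin{prop}[Optimality up to a factor of two]\label{prop:lower}
Let $L\to\infty$ and $dL^2/(4N)\to\sigma^2\in(0,\infty)$. The target $p=\frac12\N(0,I_d)+\frac12\N(0,e^{-L}I_d)$ lies in $\cP(d,L)$. It has sets $U$ with $p(U)\to\frac12$ such that $\limsup\mathrm{Cond}(U)\le2A$ for every sequence of additive samplers.
\end{prop}

The proof, in Appendix~\ref{app:lower}, is an energy comparison in the spirit of \citet{cps}. The hard target is an unequal-variance mixture, the type of example that defeats tempering.

\section{Mixing time and perfect sampling}\label{sec:exact}

Theorem~\ref{thm:main} says nothing about sets of vanishing probability, which matter at high accuracy. To control them we use
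\[
\cL(x)=\E_x\log w ,
\]
which is $\log p(x)$ minus the evidence lower bound of the diffusion model at $x$.

\subsection{A pointwise bound on the log-weight}

The \emph{shifted scheme} takes $\lambda=1$ and draws a fresh $U\sim\mathrm{Unif}(0,1)$ for every pass. Its grid is
\[
\alpha_0=0,\qquad r(\alpha_k)=(1+b)e^{-(k-1+U)h}\quad(1\le k\le N),\qquad\alpha_{N+1}=1 .
\]
The first step uses zero drift. We regard $U$ as part of the path, so \eqref{eq:weight} and \eqref{eq:kernel} remain valid.

\begin{assumption}[Pointwise regularity]\label{as:point}
We have $N\ge L\ge2$, the function $\log p(x)+\frac12e^L|x|^2$ is finite and convex, and $\log p(x)\le dL-|x|^2$ for all $x$.
\end{assumption}

These conditions are preserved under mixtures. For example, they hold for every mixture of Gaussians $\N(\mu,\Sigma)$ with $e^{-L}I_d\preceq\Sigma\preceq\frac14I_d$ and $|\mu|^2\le dL/4$.

Let $G_\alpha=(x-Y_\alpha)/(1-\alpha)$, the regression target in denoising score matching. The excess denoising loss at $x$ is
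\[
\cE(x)=\frac12\int_0^1\varpi(\alpha)\,\E_x\big[|\hat g_\alpha(Y_\alpha)-G_\alpha|^2-|g_\alpha(Y_\alpha)-G_\alpha|^2\big]\rd\alpha,\qquad
\varpi(\alpha)=\frac{\min\{\theta r(\alpha),1-\alpha\}}{h\,r(\alpha)}\le1 .
\]
Its average under $p$ is the $L^2$ score error $\frac12\int\varpi\,\E|\hat g_\alpha-g_\alpha|^2$.

\begin{prop}[Pointwise bound]\label{prop:point}
Under Assumption~\ref{as:point}, the shifted scheme satisfies the following for every $x\in\R^d$.
\begin{enumerate}
\item[(i)] $\cL(x)\le2dL^2/N+\cE(x)$.
\item[(ii)] If $\int_0^1\sup_y|\hat g_\alpha(y)-g_\alpha(y)|^2\rd\alpha\le L/N$, then $\cL(x)\le2dL^2/N+(dL/N)\log(N/L)+11$.
\end{enumerate}
\end{prop}

See Appendix~\ref{app:point} for the proof. Wrong mode weights are also covered. If $\hat g$ is the exact drift of another density $\hat p$ that satisfies Assumption~\ref{as:point}, then part (i) applied to $\hat p$ gives $\cL(x)\le2dL^2/N+\log(p(x)/\hat p(x))$.

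\subsection{Mixing from a warm start}

\begin{thm}[Mixing of MAD-Path]\label{thm:mix}
For either scheme, every initial law $\mu\le Wp$, and all $H,u\ge0$,
\[
\chi^2(\mu K^n\,\|\,p)\le W\exp\Big(-\frac{n\,e^{-H-1}}{8(H+3)(H+1+u)}\Big)+W^2\big(e^{-u}+p\{\cL>H\}\big).
\]
\end{thm}

The proof, in Appendix~\ref{app:mix}, uses a weak Poincar\'e inequality as in \citet{alpw}. The theorem has two consequences.

First, take the scheme of Section~\ref{sec:sampler} with $p\in\cP(d,L)$, $L\ge1$, $N\ge dL^2$ and $\cE\le1$. Proposition~\ref{prop:mean} and $\E[1/w]\le1$ give $\E\log_+w\le7$, so $p\{\cL>H\}\le7/H$. The number of iterations needed to reach accuracy $\epsilon$ is then bounded in terms of $W$ and $\epsilon$ alone, although this bound is exponential in $W^2/\epsilon$.

Second, take the shifted scheme under Assumption~\ref{as:point}, with $N\ge dL^2$ and $\sup_x\cE(x)=O(1)$. Then $H$ can be a constant with $p\{\cL>H\}=0$, and $O(\log^2(W/\epsilon))$ iterations suffice for $\epsilon\le\frac12$.

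\subsection{Perfect sampling}

We now use the shifted scheme with access to the unnormalized density $Zp$, so that $Zw$ is computable. Rejection sampling on paths would require a known $M$ with $Zw\le M$ on every path. We require only a known $M$ with
\begin{equation}\label{eq:envelope}
\E_x\log(Zw)\le\log M\qquad\text{for all }x .
\end{equation}
Define
\[
D(\omega)=2+\log\frac M{Zw(\omega)},\qquad m=2+\lceil\log(Nd)\rceil,\qquad n(x)=\Big\lceil m\Big(2+Nd+\log_+\frac M{Zp(x)}\Big)\Big\rceil .
\]
A \emph{race of length $j$ from $x$} draws independent paths $\omega_1,\dots,\omega_j\sim\bP_x$ one at a time. It stops and succeeds at the first $i$ with $D(\omega_i)\ge i/m$, and it fails if there is no such $i$. Let $f(x)$ be the failure probability of the \emph{full race}, which has length $n(x)$.

\begin{alg}[Perfect sampling from diffusion paths]\label{alg:perfect}\leavevmode
\begin{enumerate}
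\item Draw $\omega\sim\hat\bQ$, and let $y$ be its endpoint.
\item Select at most one integer $i$ with $1\le i\le mD(\omega)\wedge n(y)$, giving each probability $e^{-D(\omega)}/m$. If none is selected, restart.
\item Run a race of length $i-1$ from $y$. If it succeeds, restart.
\item Return $y$ with probability $1/(2-2f(y))$. Otherwise restart.
\end{enumerate}
\end{alg}

Step 2 is valid because $De^{-D}\le1$. Steps 1--3 reverse a successful race, with the proposed path in the role of the winner. Step 4 is carried out by a Bernoulli factory whose coin flips are full races, so $f(y)$ is never computed.

\begin{thm}[Perfect sampling and a dimension-free gap]\label{thm:perfect}
Let Assumption~\ref{as:point} and \eqref{eq:envelope} hold.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:perfect} returns a point with law exactly $p$. Its expected number of passes is at most $Cm^2M/Z$, for a universal constant $C$.
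\item[(ii)] Let $K^*$ run a full race from the current state and, on success, move to the first point that survives Steps 1--3. Then $K^*(x,\cdot)\ge(1-e^{-m})^2p$ for all $x$, so its spectral gap is at least $(1-e^{-m})^2$. At stationarity, an iteration uses at most $Cm^2M/Z$ passes in expectation.
\end{enumerate}
The kernel $K^*$ is reversible with respect to $p$ even when \eqref{eq:envelope} fails.
\end{thm}

The proof is in Appendix~\ref{app:perfect}. Suppose that $\sup_x\cE(x)$ is bounded by a known constant and that $Z$ is known within a constant factor. With $N=\lceil dL^2\rceil$, Proposition~\ref{prop:point} allows $M/Z=O(1)$. One exact sample then costs $O(dL^2\log^2(dL))$ score evaluations in expectation.

\subsection{Related work}

Sampling with the F\"ollmer drift is studied by \citet{tzen}. Our grid is the log-linear variance schedule that \citet{cvx} derive for Gaussian targets. Interpolating between two step variances on the logarithmic scale goes back to \citet{nichol}, and \citet{hill} reports that calibrating these variances is critical for acceptance.

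The link between the squared posterior covariance and the decay of posterior variance is basic to stochastic localization \citep{eldan}. \citet{benton} use it in expectation to bound discretization error. We use it along individual paths to obtain a limit law. The independence argument follows the pattern of stable limit theorems \citep{jacod}, here with changing dimension and nonsmooth coefficients. Independent log-normal noise is the working model in pseudo-marginal tuning \citep{strr}, and \citet{bdd} prove a log-normal limit for particle filters.

The pointwise likelihood identity behind Proposition~\ref{prop:point} appears in \citet{kong}, and \citet{kingma} use randomly shifted grids to estimate the training loss. \citet{ccdr} sample to high accuracy from scores alone, with an error floor set by the score error. Theorem~\ref{thm:perfect} has no floor, but it needs the target density and a pointwise condition. Its race is related to the one-hit kernel analyzed by \citet{ll}. Bernoulli factories were combined with regeneration for perfect simulation by \citet{ldl}, who assume a uniform minorization. Here the minorization is constructed from \eqref{eq:envelope}.

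\section{Discussion}\label{sec:discussion}

We have shown that, in the regime of Assumption~\ref{as:regime}, the discretization cost of diffusion-path MCMC depends only on $dL^2/N$. The geometry of the target affects the limiting acceptance rate only through the score error. Under pointwise conditions, the same trajectories give exact independent samples.

Several questions remain. Our upper bounds concern specific integrators with an infinite horizon, and do not cover Euler--Maruyama on a uniform grid in OU time. Theorem~\ref{thm:main} needs $L\to\infty$, and we have not described the possible limits at fixed $L$. We prove a spectral gap for $K^*$, but only warm-start mixing for $K$. Proposition~\ref{prop:lower} does not apply to state-dependent covariances. Finally, ordinary training controls the average of $\cE(x)$, whereas perfect sampling uses its supremum. Objectives that penalize its upper tail would help to connect the two.

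\appendix

\section{Proof for Section~\ref{sec:sampler}}\label{app:mean}

Let $F_\alpha$ be the logarithm of $(p/\varphi)*\N(0,(1-\alpha)I_d)$. Then $e^{F_\alpha}$ is the density of $Y_\alpha$ relative to $\N(0,\alpha I_d)$, and $g_\alpha=\nabla F_\alpha$. Under $\bP$ the path is Markov, and step $k$ has density $\exp\{F_{\alpha_{k+1}}(Y_{k+1})-F_{\alpha_k}(Y_k)\}$ relative to $\N(Y_k,\Delta_kI_d)$.

We use two standard facts for targets with finite second moment and Fisher information \citep{lehec,els}. The process $g_\alpha(Y_\alpha)$ is a martingale with terminal value $\nabla\log(p/\varphi)(X)$. With $\Gamma(\alpha)=\E|g_\alpha(Y_\alpha)|^2$, one has $\E F_\alpha(Y_\alpha)=\frac12\int_0^\alpha\Gamma$.

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
The function $\Gamma$ is nondecreasing, and $\Gamma(1)=I(p)-2d+\E|X|^2\le d/b$. Also,
\begin{equation}\label{eq:mse}
\E|X-Y_\alpha|^2=(1-\alpha)^2\E|X|^2+\alpha(1-\alpha)d\le(1-\alpha)d,
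\end{equation}
so $(1-\alpha)\Gamma(\alpha)\le d$ by Jensen's inequality. Hence $r\Gamma\le2d$.

Write $r_k,\Gamma_k$ for the values at $\alpha_k$, and put $e_k=\E|Y_{k+1}-Y_k|^2/\Delta_k=d+\Delta_k(\E|X|^2-d)\le d$. The increment has conditional mean $\Delta_kg_k$, so
\begin{align*}
\E\ell_k&=\frac12\int_{\alpha_k}^{\alpha_{k+1}}\Gamma+\frac d2\log\lambda+\Big(\frac1\lambda-1\Big)\frac{e_k}2-\frac{\Delta_k\Gamma_k}{2\lambda}\\
&\le\frac d2\Big(e^{h/2}-1-\frac h2\Big)+\frac{\Delta_k}2(\Gamma_{k+1}-\Gamma_k).
\end{align*}
The first term is at most $dh^2/12$, since $h\le1$. For the second, $\Delta_k=(e^h-1)r_{k+1}$ and
\[
\sum_{k\in J}r_{k+1}(\Gamma_{k+1}-\Gamma_k)=\sum_{k\in J}\big(r_{k+1}\Gamma_{k+1}-r_k\Gamma_k+\theta r_k\Gamma_k\big)\le2d(1+h|J|).
\]
As $e^h-1\le1.72h$, the first claim follows. With $\delta_k=\hat g_k-g_k$,
\begin{equation}\label{eq:Lambda}
\Lambda=\frac1\lambda\sum_k\Big[-\delta_k\cdot(Y_{k+1}-Y_k-\Delta_kg_k)+\frac{\Delta_k}2|\delta_k|^2\Big].
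\end{equation}
Thus $\E\Lambda=\cE/\lambda\le2\cE$ when $\cE<\infty$, which gives the second claim.
\end{proof}

\section{Proofs for Section~\ref{sec:limit}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $t,t'$ and an integer $n\ge1$, and put $z=it$. Constants $C$ may depend on $\sigma,t,t'$ and the bound on $\cE$, but not on $n$ or $F$. All estimates hold far enough along the sequence, and how far may depend on $n$. Note that $\theta d=O(1/L)$, $\theta\ge1/N$, and $N\theta^2d\to4\sigma^2$.

\emph{Removing the ends.} Let $k_0,\dots,k_1$ be the indices with $\alpha_k\ge\frac12$ and $1-\alpha_k\ge Lb$. The remaining steps form two intervals $J$ with $h|J|=O(\log L)$, so $k_1-k_0=(1-o(1))N$. For each such interval, $S_J=\sum_{k\in J}\ell_k$ satisfies $\E e^{-S_J}\le1$, and $\E S_J\to0$ by Proposition~\ref{prop:mean}. Hence $\E[e^{-S_J}-1+S_J]\to0$, and $S_J\to0$ in probability.

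From now on, sums over $k$ run from $k_0$ to $k_1$. Estimates for single steps are stated for $k_0\le k\le k_1+n$.

\emph{Standardizing a step.} Let $\cF_k=\sigma(Y_0,\dots,Y_k)$, with conditional expectation $\E_k$. With $\gamma=\alpha/(1-\alpha)$, we have $Y_\alpha/(1-\alpha)=\gamma X+B_\gamma$ for a Brownian motion $B$ independent of $X$. Set
\[
\varepsilon_k=\frac{\Delta_k}{1-\alpha_k},\qquad V_k=\sqrt{\gamma_{k+1}-\gamma_k}\,(X-\E_kX),\qquad\Sigma_k=\E_kV_kV_k^\top,\qquad
\zeta_k=\frac{Y_{k+1}-Y_k-\Delta_kg_k}{\sqrt{\Delta_k(1-\varepsilon_k)}} .
\]
Then $\gamma_{k+1}-\gamma_k=\varepsilon_k/(1-\alpha_{k+1})$. Substitution shows that $\zeta_k-V_k$ is the standardized increment of $B$, so it is standard normal and independent of $(X,\cF_k)$. Under $\bQ$, in contrast, $\zeta_k\sim\N(0,(1+v_k)I_d)$ with $1+v_k=\lambda/(1-\varepsilon_k)$. Uniformly in our range of $k$,
\[
\theta\le\varepsilon_k\le\theta(1+2/L),\qquad v_k=(\tfrac12+o(1))\theta .
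\]
Define
\[
A_k=\Sigma_k-v_kI_d,\qquad q_k(\zeta)=\tfrac12(\zeta^\top A_k\zeta-\tr A_k),\qquad s_k^2=\|\Sigma_k\|_\Fr^2+\theta^2d,\qquad\psi_k=\E_ke^{z\ell_k}.
\]

\emph{Regular steps.} Let $\xi=\sqrt{\gamma_{k+1}-\gamma_k}\,(X-Y_k/\alpha_k)$. This is a centered isotropic Gaussian vector with coordinate variance $\varepsilon_k/((1-\varepsilon_k)\alpha_k)\le3\theta$, and $V_k=\xi-\E_k\xi$. The Cauchy--Schwarz and Jensen inequalities give
\[
\E e^{|V_k|^2/(48\theta)}\le\E e^{|\xi|^2/(12\theta)}\le2^{d/2}.
\]
Put $\rho^2=96\theta(d+8\log N)$. Then $\rho\to0$, because $\theta d\to0$ and $\theta\le L/N=O(N^{-1/2})$. Moreover,
\begin{equation}\label{eq:tail}
\vartheta_k:=\E_k\big[e^{|V_k|^2/(96\theta)}\one\{|V_k|>\rho\}\big]\quad\text{satisfies}\quad\E\vartheta_k\le N^{-8}.
\end{equation}
Call step $k$ \emph{regular} if $\vartheta_k\le N^{-6}$. This depends only on $Y_k$. All steps in our range are regular with probability at least $1-1/N$. We may therefore set $\delta_k=0$ in \eqref{eq:Lambda} at the irregular steps of this range, and we do so.

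\emph{The characteristic function.} Lemma~\ref{lem:balance} gives $\sum_k\|A_k\|_\Fr^2\to\sigma^2$ in probability. Since $s_k^2\le2\|A_k\|_\Fr^2+(2v_k^2+\theta^2)d$, it follows that $\sum_ks_k^2\le8\sigma^2+o_{\bP}(1)$.

Let $\tau$ be the first $k\in[k_0,k_1]$ that is irregular or has $\sum_{j=k_0}^ks_j^2>9\sigma^2$, with $\tau=k_1+1$ if there is none. Then $\{k<\tau\}\in\cF_k$ and $\bP(\tau=k_1+1)\to1$. By Lemma~\ref{lem:step}, the products
\[
\mathcal Z_k=\prod_{k_0\le j<k\wedge\tau}e^{z\ell_j}/\psi_j
\]
are bounded by $C$, and $\prod_{k<\tau}\psi_k\to e^{z(1+z)\sigma^2/4}=\E e^{zS_\infty}$ in probability. Therefore $\mathcal Z_{k_1+1}-e^{zS}/\E e^{zS_\infty}\to0$ in $L^1$.

Let $\Psi=F(X)e^{it'\Lambda}$. Telescoping gives
\[
\E[\Psi\mathcal Z_{k_1+1}]-\E\Psi=\sum_k\E\Big[\one\{k<\tau\}\,\mathcal Z_k\psi_k^{-1}\,\E_k\big[\Psi(e^{z\ell_k}-\psi_k)\big]\Big].
\]
By Lemma~\ref{lem:orth}, this has modulus at most $C(n^{-1/2}+n\rho)$. The limit superior of \eqref{eq:main} is thus at most $Cn^{-1/2}$, and $n$ is arbitrary.
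\end{proof}

In the next lemma we condition on $\cF_k$ and drop the index $k$. Let $V'$ be a conditionally independent copy of $V$, and put $R=V\cdot V'$. Let $1+u$ and $1+\tilde u$ be the conditional densities of $\zeta$ under $\bP$ and $\bQ$, relative to $\varphi$. Let $\|\cdot\|_a$ be the norm of $L^a(\varphi)$, and set $D_k=\E_k|\E_{k+1}V_k|^2$.

\begin{lem}[Expansion of a regular step]\label{lem:step}
At a regular step, the following hold.
\begin{enumerate}
\item[(i)] $s\le2\rho^2$, $\tr\Sigma\le2\rho^2$, and $\E_ke^{2n|R|}\le2$.
\item[(ii)] $\|u\|_4+\|\tilde u\|_4+\|q\|_8\le Cs$ and $\|u-\tilde u-q\|_4\le C\rho s$.
\item[(iii)] $\big|D-\|\Sigma\|_\Fr^2\big|\le C\rho s^2$.
\item[(iv)] $\big|\psi-1-\frac14z(1+z)\|A_k\|_\Fr^2\big|\le C\rho s^2$ and $\E_k|e^{z\ell}-1-zq(\zeta)|^2\le C\rho^2s^2$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\E_kR^2=\|\Sigma\|_\Fr^2$ and $|R|\le\max(|V|,|V'|)^2$. For fixed $c$ and $0\le j\le3$, regularity gives
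\[
\E_k\big[|R|^je^{c|R|}\one\{|R|>\rho^2\}\big]\le2N^{-6},\qquad\E_k\big[|V|^2\one\{|V|>\rho\}\big]\le N^{-6}.
\]
Since $s\ge1/N$ and $\rho^2\ge96/N$, this proves (i). It also gives $\E_k[|R|^3e^{3|R|}]\le C\rho^2s^2$.

For (ii), we have $1+u(\zeta)=\int e^{V\cdot\zeta-|V|^2/2}$, where the integral is over the conditional law of $V$. The Hermite component $u_j$ of degree $j\ge1$ therefore satisfies $\|u_j\|_2^2=\E_kR^j/j!$. Moreover, $u_1=0$ and $u_2=\frac12(\zeta^\top\Sigma\zeta-\tr\Sigma)$. Gaussian hypercontractivity \citep{nelson} states that $\|\sum_jH_j\|_a^2\le\sum_j(a-1)^j\|H_j\|_2^2$ for $a\ge2$ and Hermite components $H_j$ of degree $j$. Hence
\begin{equation}\label{eq:high}
\|u-u_2\|_4^2\le\sum_{j\ge3}3^j\|u_j\|_2^2\le C\,\E_k[|R|^3e^{3|R|}]\le C\rho^2s^2 .
\end{equation}
The function $\tilde u$ has the same form with $V$ replaced by a $\N(0,vI_d)$ vector. That vector satisfies \eqref{eq:tail}, and $v^2d\le s^2$, so \eqref{eq:high} holds for $\tilde u$ too. Finally, $q=u_2-\tilde u_2$, and hypercontractivity bounds $\|u_2\|_8$ and $\|\tilde u_2\|_8$ by $Cs$.

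For (iii), the best linear predictor of $V$ from $\zeta$ gives
\[
D\ge\tr\big(\Sigma(I_d+\Sigma)^{-1}\Sigma\big)\ge(1-s)\|\Sigma\|_\Fr^2 .
\]
For the upper bound, $\E_{k+1}V=\nabla u/(1+u)$, so
\[
D=\|\nabla u\|_2^2-\int u\,|\nabla u|\,|\E_{k+1}V|\,\varphi .
\]
By \eqref{eq:high}, $\|\nabla u\|_2^2=\sum_jj\|u_j\|_2^2\le\|\Sigma\|_\Fr^2+C\rho^2s^2$. The second term is increased by restricting the integral to $\{u<0\}$, where $|u|\le1$. Write $|\E_{k+1}V|\le\rho+\beta$, with $\beta=\E_{k+1}[|V|\one\{|V|>\rho\}]$. The second term is then at most
\[
\rho\|u\|_2\|\nabla u\|_2+\E_k\big[|\E_{k+1}V|\,\beta\big]\le C\rho s^2+(\tr\Sigma)^{1/2}N^{-3}\le C\rho s^2 .
\]

For (iv), $e^{z\ell}=((1+u)/(1+\tilde u))^z$ has modulus one. Put $y=|u|+|\tilde u|$. Taylor's theorem for $y\le\frac12$, and the triangle inequality for $y>\frac12$, give
\begin{align*}
\big|(1+u)e^{z\ell}-1-u-z(u-\tilde u)-\tfrac12z(1+z)(u-\tilde u)^2\big|&\le Cy^3,\\
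(1+u)\,\big|e^{z\ell}-1-z(u-\tilde u)\big|^2&\le Cy^4 .
\end{align*}
Integrate both against $\varphi$. For the first claim, use $\int u\varphi=\int\tilde u\varphi=0$, $\|q\|_2^2=\frac12\|A_k\|_\Fr^2$, and parts (i) and (ii). For the second, use in addition $\E_k|u-\tilde u-q|^2\le\|1+u\|_2\|u-\tilde u-q\|_4^2$.
\end{proof}

\begin{lem}[Pathwise balance]\label{lem:balance}
We have $\sum_k\|A_k\|_\Fr^2\to\sigma^2$ in probability.
\end{lem}

\begin{proof}
Let $T_k=\tr\Cov(X\mid\cF_k)/(1-\alpha_k)$. Then $\tr\Sigma_k=\varepsilon_kT_k/(1-\varepsilon_k)\ge\theta T_k$. By \eqref{eq:mse}, $\E T_k\le d$ and $\E\tr\Sigma_k\le2\theta d$. The law of total variance gives
\begin{equation}\label{eq:drift}
\E_kT_{k+1}=T_k+\tr\Sigma_k-D_k/\varepsilon_k .
\end{equation}
Summing expectations yields $\E\sum_kD_k/\varepsilon_k\le d+2\theta dN\le3dL$. In particular, $\sum_kD_k$ and $\theta\sum_k\tr\Sigma_k$ have bounded expectations.

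Let $\tau_0$ be the first irregular index in $[k_0,k_1]$, or $k_1+1$ if there is none. Put $\mu_k=T_{k+1}-\E_kT_{k+1}$. By \eqref{eq:drift},
\begin{equation}\label{eq:telescope}
\theta\sum_{k<\tau_0}\big(D_k/\varepsilon_k-\tr\Sigma_k\big)=\theta(T_{k_0}-T_{\tau_0})+\theta\sum_{k<\tau_0}\mu_k .
\end{equation}
Since $(\theta T_k)^2\le\E_k|V_k|^4\le\rho^4+\vartheta_k$, we have $\theta^2\E\max_{k_0\le k\le k_1+1}T_k^2\le\rho^4+N^{-7}$. This controls the boundary term.

For the martingale, \eqref{eq:drift} and convexity of the square give $(\E_kT_{k+1})^2\ge T_k^2-2T_kD_k/\varepsilon_k$. Therefore
\[
\E_k\mu_k^2\le\E_kT_{k+1}^2-T_k^2+2T_kD_k/\varepsilon_k .
\]
For $k<\tau_0$ we have $\theta T_k\le2\rho^2$. Orthogonality of the increments now gives
\[
\E\Big(\theta\sum_{k<\tau_0}\mu_k\Big)^2\le\theta^2\E T_{\tau_0}^2+12\rho^2\theta dL\to0,
\]
because $\theta dL=O(1)$. So \eqref{eq:telescope} tends to zero in probability. As $\theta/\varepsilon_k\to1$ uniformly, we obtain $\sum_k(D_k-\theta\tr\Sigma_k)\to0$ in probability.

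At regular steps, Lemma~\ref{lem:step}(iii) gives $s_k^2\le2(D_k+\theta^2d)$, so $\sum_ks_k^2$ is tight. The same estimate then lets us replace $D_k$ by $\|\Sigma_k\|_\Fr^2$ in the last limit. Finally,
\[
\sum_k\|A_k\|_\Fr^2=\sum_k\big(\|\Sigma_k\|_\Fr^2-\theta\tr\Sigma_k\big)+\sum_k(\theta-2v_k)\tr\Sigma_k+d\sum_kv_k^2 .
\]
The first two sums vanish in probability, and the last term tends to $\sigma^2$.
\end{proof}

\begin{lem}[Asymptotic orthogonality]\label{lem:orth}
We have
\[
\sum_k\E\Big[\one\{k<\tau\}\,\big|\E_k[\Psi(e^{z\ell_k}-\psi_k)]\big|\Big]\le C(n^{-1/2}+n\rho).
\]
\end{lem}

\begin{proof}
We use throughout that $\sum_{k<\tau}s_k^2\le C$ and that $s_k\le2\rho^2$ for $k<\tau$. Let $M_k=\E_k\Psi$, so that $\sum_k\E|M_{k+1}-M_k|^2\le1$. The inner expectation equals $\E_k[(M_{k+1}-M_k)e^{z\ell_k}]$. By Lemma~\ref{lem:step}(iv) and Cauchy--Schwarz, replacing $e^{z\ell_k}$ by $1+zq_k(\zeta_k)$ costs at most $C\rho$ in total. It remains to bound $\E_k[M_{k+n}\bar q_k]$, where $\bar q_k=q_k(\zeta_k)-\E_kq_k(\zeta_k)$. By Lemma~\ref{lem:step}(ii), $\E_k\bar q_k^4\le Cs_k^4$.

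Term $j$ of \eqref{eq:Lambda} has the form $a_j\cdot\zeta_j+c_j$. Here $a_j$ and $c_j$ are functions of $Y_j$ that vanish at irregular steps, $0\le c_j\le|a_j|^2$, and $\E\sum_j|a_j|^2\le C$. For the window of $n$ steps starting at $k$, put
\[
\Lambda_k^{\rm m}=\sum_{j=k}^{k+n-1}a_j\cdot\zeta_j,\qquad\Lambda_k^{\rm d}=\sum_{j=k}^{k+n-1}c_j,\qquad
\chi_k=|M_{k+n}-M_k|+|\Lambda^{\rm m}_k|+(\Lambda^{\rm d}_k)^{1/2}.
\]
Since $\E_j\zeta_j=0$ and $\E_j(a_j\cdot\zeta_j)^2\le2|a_j|^2$, we have $\sum_k\E\chi_k^2\le Cn$.

Remove the window from $\Psi$ by setting $M'_k=M_{k+n}e^{-it'(\Lambda_k^{\rm m}+\Lambda_k^{\rm d})}$. By the Markov property, $M'_k$ is a function of $Y_0,\dots,Y_k$ and $Y_{k+n}$. Treating $\chi_k\le1$ and $\chi_k>1$ separately gives
\[
M_{k+n}=M'_k+it'M_k\Lambda^{\rm m}_k+\mathrm{Rem}_k,\qquad|\mathrm{Rem}_k|\le C\chi_k^{3/2},\qquad|M_k'-M_k|\le C\chi_k .
\]
We bound the three contributions in turn.

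\emph{The remainder.} H\"older's inequality gives $\E_k|\mathrm{Rem}_k\,\bar q_k|\le Cs_k(\E_k\chi_k^2)^{3/4}$. A second application bounds the total by $C(\E\sum_{k<\tau}s_k^4)^{1/4}n^{3/4}\le Cn\rho$.

\emph{The linear term.} The terms of $\Lambda_k^{\rm m}$ with $j>k$ are orthogonal to $\bar q_k$. The function $(a_k\cdot\zeta)q_k(\zeta)$ is odd, so
\[
\big|\E_k[\Lambda_k^{\rm m}\bar q_k]\big|=\Big|\int(a_k\cdot\zeta)\,q_k\,u\,\varphi\Big|\le C|a_k|s_k^2 .
\]
By Cauchy--Schwarz, the total is at most $C\rho^2$.

\emph{The main term.} Let $\nu=(\gamma_{k+n}-\gamma_k)/(\gamma_{k+1}-\gamma_k)$, which lies in $[n,2n]$. Let $\zeta'$ be $\sqrt\nu\,V_k$ plus the standardized increment of $B$ over $[\gamma_k,\gamma_{k+n}]$. Given $\cF_k$, knowing $\zeta'$ is the same as knowing $Y_{k+n}$. Between these two times, the path $\gamma X+B_\gamma$ is a Brownian bridge, whatever the value of $X$. Given $\cF_k$ and $\zeta'$, we therefore have $\zeta_k\sim\N(\zeta'/\sqrt\nu,(1-1/\nu)I_d)$, and
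\[
\E[q_k(\zeta_k)\mid\cF_k,Y_{k+n}]=q_k(\zeta')/\nu .
\]
The density of $\zeta'$ relative to $\varphi$ has squared $L^2(\varphi)$ norm $\E_ke^{\nu R}\le2$, so $\E_kq_k(\zeta')^2\le Cs_k^2$. Hence
\[
\big|\E_k[M'_k\bar q_k]\big|=\big|\E_k[(M'_k-M_k)\bar q_k]\big|\le\frac Cn\,s_k(\E_k\chi_k^2)^{1/2}.
\]
By Cauchy--Schwarz, the total is at most $Cn^{-1/2}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:chain}}\label{app:chain}

\begin{proof}
Proposition~\ref{prop:mean} and $\E[1/w]\le1$ show that $\log w$ is tight. Hence so is $\Lambda=\log w-S$. Under $\bP\otimes\bP$, the variable $w^{-1}\wedge w'^{-1}\le(ww')^{-1/2}$ has second moment at most one, so it is uniformly integrable. Theorem~\ref{thm:main} with $F=1$ now gives the limit in (i).

We have $\E e^{-S_\infty}=1$, and tilting by $e^{-S_\infty}$ moves the mean of $S_\infty$ to $-\sigma^2/4$. Thus
\[
\E[e^{-S_\infty}\wedge e^{-S'_\infty}]=2\E\big[e^{-S_\infty}\one\{S_\infty>S'_\infty\}\big]=A .
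\]
The lower bound on $\bar A$ follows from $xy\wedge x'y'\ge(x\wedge x')(y\wedge y')$ for nonnegative numbers. Fatou's lemma gives $\E e^{-\Lambda_\infty}\le1$. The two upper bounds then follow from concavity of the minimum, by averaging over one pair of variables at a time.

For (ii), the limit law of $S$ has mean equal to half its variance. By Le Cam's first lemma \citep[Chapter 6]{vdv}, $\bP$ and $\bQ$ are mutually contiguous. If $\cE\to0$, then $\sum_k\Delta_k|\delta_k|^2\to0$ in probability under $\bP$, and hence under $\bQ$. Here the sum runs over all steps. Under $\bQ$, the linear part of \eqref{eq:Lambda} is a martingale transform with predictable variation $\lambda^{-1}\sum_k\Delta_k|\delta_k|^2$. So $\Lambda\to0$ in probability under $\bQ$, and hence under $\bP$.

Now \eqref{eq:main} shows that $\E_xe^{it\log w}\to\E e^{itS_\infty}$ in $L^1(p)$ for every $t$. By Fourier inversion,
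\[
\E_{\bP_x\otimes\bP_y}\phi(\log w,\log w')\to\E\phi(S_\infty,S_\infty')\quad\text{in }L^1(p\otimes p)
\]
for every smooth compactly supported $\phi$. Tightness and uniform integrability extend this to $\phi(s,s')=e^{-s}\wedge e^{-s'}$, which proves $\kappa\to A$ in $L^1$.

Both $K$ and the limiting kernel preserve the condition $\mu\le Wp$. On such laws they differ by at most $W\iint|\kappa-A|\,\rd p\,\rd p$ in total variation. Telescoping over $n$ iterations finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Both components lie in the convex set $\cP(d,L)$, and so does $p$. Let $\mathbf z=(x_0,\dots,x_N,y_{N-1},\dots,y_0)$, and let $\mathsf R\mathbf z$ be its reversal. At stationarity, $\mathbf z$ has density $\Pi(\mathbf z)=c\,p(x_0)e^{-E(\mathbf z)}$. Here $c$ is a constant, and $E$ is half the squared norm of the $2Nd$ standardized noise variables. Thus $E$ is independent of $x_0$ and has the $\mathrm{Gamma}(Nd,1)$ law. Accepted trajectories have density $\Pi(\mathbf z)\wedge\Pi(\mathsf R\mathbf z)$.

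Put $a=\sqrt{Nd}\sim dL/(2\sigma)$, $E^\circ=(E-Nd)/a$, and $H(x)=a^{-1}\log((2\pi)^{d/2}p(x))$. Then $E^\circ\Rightarrow\N(0,1)$, and
\[
\log\frac{\Pi(\mathsf R\mathbf z)}{\Pi(\mathbf z)}=a\big[H(y_0)-H(x_0)+E^\circ(\mathbf z)-E^\circ(\mathsf R\mathbf z)\big].
\]
Fix $0<\eta<\sigma/4$, and let $U_+=\{H\ge\sigma-\eta\}$ and $U_-=\{H\le\eta\}$. Under the narrow component, $aH\ge dL/2-\chi_d^2/2-\log2$, so $U_+$ has probability tending to one. Under the wide component, $p/\varphi$ has mean one, so $\{H>\eta\}$ has probability at most $e^{-a\eta}$. Hence $p(U_\pm)\to\frac12$.

Let $c_\eta=\sigma/2-2\eta$, and split the accepted trajectories from $U_+$ to $U_-$ into three groups. Those with $E^\circ(\mathbf z)\ge c_\eta$ have mass at most $p(U_+)\Pi(E^\circ\ge c_\eta)$. Those with $E^\circ(\mathsf R\mathbf z)\le-c_\eta$ have mass at most $p(U_-)\Pi(E^\circ\le-c_\eta)$, since $\mathsf R$ preserves volume. On the rest, $\Pi(\mathsf R\mathbf z)\le e^{-2a\eta}\Pi(\mathbf z)$. The total is at most $\Phi(-c_\eta)+o(1)$.

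The set $U=\{H\ge\sigma/2\}$ and its complement differ from $U_+$ and $U_-$ by sets of vanishing mass. By stationarity, $\limsup\mathrm{Cond}(U)\le4\Phi(-c_\eta)$. Let $\eta\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:exact}}

\subsection{Proof of Proposition~\ref{prop:point}}\label{app:point}

\begin{proof}
Let $F_\alpha$ be as in Appendix~\ref{app:mean}, and put $j(\alpha)=\E_xF_\alpha(Y_\alpha)$. Assumption~\ref{as:point} gives
\begin{equation}\label{eq:F1}
F_1(x)\le c-|x|^2/2,\qquad c=d(L+1).
\end{equation}
Semiconvexity and Jensen's inequality give a quadratic lower bound on $F_\alpha$ that is uniform in $\alpha$. So $j$ is bounded.

The law of $X$ given $Y_\alpha=y$ has density at most $e^{c-F_\alpha(y)}$ relative to $\N(y,(1-\alpha)I_d)$. Its relative entropy is at least $(1-\alpha)|g_\alpha(y)|^2/2$, the value for a Gaussian with the same mean shift. Hence $(1-\alpha)|g_\alpha|^2\le2(c-F_\alpha)$. These bounds justify the use of It\^o's formula and the integrations below.

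Under $\bP_x$, the process $Y$ has drift $G_\alpha$. Also, $e^{F}$ solves the backward heat equation. It\^o's formula gives
\[
j(0)=0,\qquad j'(\alpha)=\tfrac12\E_x\big[|G_\alpha|^2-|g_\alpha-G_\alpha|^2\big].
\]
Assume $\cE(x)<\infty$, since otherwise (i) is trivial. By \eqref{eq:weight},
\[
\log w=F_1(x)+\sum_{k=1}^N\big[\tfrac12\Delta_k|\hat g_k|^2-\hat g_k\cdot(Y_{k+1}-Y_k)\big].
\]
Under $\bP_x$, step $k$ has conditional mean $\Delta_kG_{\alpha_k}$. The random points $\alpha_1,\dots,\alpha_N$ have intensity $1/(hr(\alpha))$ on $(0,1)$, and a step starting at $\alpha$ has length $\min\{\theta r(\alpha),1-\alpha\}$. Therefore
\begin{equation}\label{eq:identity}
\cL(x)=F_1(x)+\frac12\int_0^1\varpi\,\E_x\big[|\hat g_\alpha-G_\alpha|^2-|G_\alpha|^2\big]\rd\alpha=F_1(x)-\int_0^1\varpi j'+\cE(x).
\end{equation}

Next we bound $j$ from below. Put $t=(1-\alpha)/\alpha$ and $p^{(t)}=p*\N(0,tI_d)$. Then $e^{F_\alpha(y)}=p^{(t)}(y/\alpha)/\varphi(y/\alpha;0,\alpha^{-1}I_d)$, and $Y_\alpha/\alpha\sim\N(x,tI_d)$ under $\bP_x$. Jensen's inequality and semiconvexity give $\E_x\log p^{(t)}(Y_\alpha/\alpha)\ge\log p(x)-e^Ldt$. Hence
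\[
j(\alpha)\ge F_1(x)-e^Ld\,\frac{1-\alpha}\alpha-(1-\alpha)\frac{|x|^2}2 .
\]

The function $\varpi$ equals $\lambda_0=\theta/h$ up to $\alpha_*=1-b(e^h-1)$, and then decreases to $\varpi(1)=0$. For $h\le1$ and $L\ge2$,
\[
\frac h3\le1-\lambda_0\le\frac h2,\qquad\lambda_0(1-\alpha_*)\le\frac h5,\qquad\lambda_0e^L\frac{1-\alpha_*}{\alpha_*}\le2h .
\]
Integration by parts now gives
\begin{equation}\label{eq:parts}
\int_0^1\varpi j'=\int_{\alpha_*}^1(-\varpi')\,j\ge\lambda_0F_1(x)-2hd-\frac h5\cdot\frac{|x|^2}2 .
\end{equation}
Combining \eqref{eq:F1}, \eqref{eq:identity} and \eqref{eq:parts} gives $\cL(x)\le hc/2+2hd+\cE(x)\le2hdL+\cE(x)$. This is (i).

For (ii), let $\eta=h/20$. The inequality $|\hat g-G|^2\le(1+\eta)|g-G|^2+(1+1/\eta)|\hat g-g|^2$ gives
\[
\cE(x)\le\eta\Big(\frac12\int\varpi\,\E_x|G_\alpha|^2-\int\varpi j'\Big)+11 .
\]
Here $\E_x|G_\alpha|^2\le|x|^2+d/(1-\alpha)$ and $\int\varpi/(1-\alpha)\le L+\log(1/h)+2$. Substitute into \eqref{eq:identity} and apply \eqref{eq:parts}. The coefficient of $F_1(x)$ is $1-(1+\eta)\lambda_0\in[h/3-\eta,h/2]$. After applying \eqref{eq:F1}, the coefficient of $|x|^2/2$ is at most $-h/3+2\eta+(1+\eta)h/5<0$. Thus
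\[
\cL(x)\le\frac{hc}2+2.1\,hd+\frac{hd}{40}\big(L+\log(1/h)+2\big)+11\le2hdL+hd\log(1/h)+11 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

\begin{proof}
The densities $f_n=\rd(\mu K^n)/\rd p$ lie in $[0,W]$, so $\Var_pf_n\le W^2/4$. We may therefore assume $p\{\cL>H\}\le\frac14$.

Let $D=H+1-\log w$, $a(x)=\bP_x(D\ge0)$, and $\mathcal G_u=\{x:\cL(x)\le H,\ \E_x[1/w]\le e^u\}$. Markov's inequality gives $p(\mathcal G_u^c)\le e^{-u}+p\{\cL>H\}$. For $x\in\mathcal G_u$, Jensen's inequality on the event $\{D\ge0\}$ gives
\[
1\le\E_xD_+\le a(x)\log\frac{\E_xe^D}{a(x)}\le a(x)(H+1+u)+e^{-1}.
\]
So $a\ge1/(2(H+1+u))$ on $\mathcal G_u$. Since $p(\mathcal G_2)\ge\frac12$, we also have $\int a\,\rd p\ge1/(4(H+3))$.

By \eqref{eq:kernel}, $\kappa(x,y)\ge e^{-H-1}a(x)a(y)$. For $0\le f\le W$, let $\bar f=\int af\,\rd p/\int a\,\rd p$. Then
\[
\langle f,(\mathrm{Id}-K)f\rangle_p\ge e^{-H-1}\int a\,\rd p\int a(f-\bar f)^2\rd p\ge\delta\big(\Var_pf-W^2p(\mathcal G_u^c)\big),
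\]
where $\delta=e^{-H-1}/(8(H+3)(H+1+u))$. The operator $K$ is positive semidefinite, because $(s,s')\mapsto s\wedge s'$ is a positive semidefinite kernel on $[0,\infty)$. Hence
\[
\Var_pf_{n+1}\le\Var_pf_n-\langle f_n,(\mathrm{Id}-K)f_n\rangle_p\le(1-\delta)\Var_pf_n+\delta W^2p(\mathcal G_u^c).
\]
Iterate, and use $\Var_pf_0\le W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perfect}}\label{app:perfect}

\begin{proof}
\emph{The full race rarely fails.} Under $\bP_x$, the sum $\sum_k|Y_{k+1}-Y_k|^2/\Delta_k$ equals $|x|^2$ plus a $\chi^2_{Nd}$ variable. So \eqref{eq:weight} with $\lambda=1$ gives $w\ge p(x)e^{-\chi^2_{Nd}/2}$. Using $(y-c)_+\le y^2/(4c)$ for $c>0$,
\[
\E_x\big(D-n(x)/m\big)_+\le\E\big(\chi^2_{Nd}/2-Nd\big)_+\le\frac{\Var(\chi^2_{Nd}/2)}{2Nd}=\frac14 .
\]
By \eqref{eq:envelope}, $\E_xD\ge2$. With $\pi_i(x)=\bP_x(D\ge i/m)$, it follows that
\[
\sum_{i=1}^{n(x)}\pi_i(x)\ge\E_x[mD\wedge n(x)]-1\ge\tfrac74m-1\ge m .
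\]
Therefore $f(x)=\prod_{i\le n(x)}(1-\pi_i(x))\le e^{-m}$ for every $x$.

\emph{The output law.} Let $c=Z/(e^2mM)$, so that $m^{-1}e^{-D}\,\rd\hat\bQ=c\,\rd\bP$. One attempt survives Steps 1--3 with endpoint in $\rd y$ with probability
\begin{equation}\label{eq:survive}
c\,p(\rd y)\sum_{i=1}^{n(y)}\pi_i(y)\prod_{j<i}(1-\pi_j(y))=c\,(1-f(y))\,p(\rd y).
\end{equation}
After Step 4 this becomes $\frac c2p(\rd y)$. The output thus has law $p$, and the expected number of attempts is $2/c$.

\emph{Implementing Step 4.} We use the following result of \citet{huber}. Let $C_0>1$ and $\epsilon>0$ be known, and suppose that a coin has unknown bias $f\le(1-\epsilon)/C_0$. Then a coin of bias $C_0f$ can be simulated with at most $9.5C_0/\epsilon$ expected flips. Since $f(y)\le\frac14$, a coin of bias $2f(y)$ costs at most $38$ full races in expectation. Draw $J$ with $\Pr(J=j)=2^{-j-1}$ for $j\ge0$, and accept if $J$ such coins all show heads. The acceptance probability is $\sum_j2^{-j-1}(2f)^j=1/(2-2f)$, and $\E J=1$.

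\emph{The cost.} Since $\E\log w\ge0$, condition \eqref{eq:envelope} implies $M\ge Z$. Since $\E[1/w]\le1$,
\begin{equation}\label{eq:cost}
\int\sum_ii\,\pi_i\,\rd p\le m^2\E D_+^2\le m^2\E e^D\le e^2m^2M/Z .
\end{equation}
Step 2 selects $(i,\rd y)$ with probability at most $c\,\pi_i(y)p(\rd y)$. So Step 3 uses at most $c\,e^2m^2M/Z$ expected passes per attempt.

A full race from $y$ has expected length at most $\sum_ii\pi_i(y)+n(y)e^{-m}$. From $\E F_1(X)\ge0$ and \eqref{eq:F1}, we get $\E|X|^2/2\le d(L+1)$. Hence
\[
\E\log_+\frac1{p(X)}\le\E\log\frac1{\varphi(X)}+\E\frac{\varphi(X)}{p(X)}\le d(L+2)+1\le3Nd .
\]
As $e^m\ge Nd$, this gives $e^{-m}\int n\,\rd p\le CmM/Z$. Together with \eqref{eq:cost}, it shows that a full race from $y\sim p$ costs at most $Cm^2M/Z$ passes in expectation. By \eqref{eq:survive} and Wald's identity, Step 4 uses at most $c\,Cm^2M/Z$ expected passes per attempt. Adding the backward pass and multiplying by $2/c$ proves (i).

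\emph{The Markov kernel.} Identity \eqref{eq:survive} does not use \eqref{eq:envelope}. It gives
\[
K^*(x,\rd y)=\frac{(1-f(x))(1-f(y))}{\int(1-f)\,\rd p}\,p(\rd y)+f(x)\,\delta_x(\rd y),
\]
which is reversible. (If $f=1$ almost everywhere, the stationary chain never moves.) Under \eqref{eq:envelope} we have $f\le e^{-m}$, which gives the minorization and hence the gap. An iteration consists of one full race and at most $2/c$ expected attempts, so the cost bound above applies.
\end{proof}

\end{document}
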